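\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qm}{\mathbb{Q}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Ball}{\mathbb{B}_\varepsilon(\Ph)}
\newcommand{\xh}{\widehat{\xi}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{\Large\sf An Elementary Convergence Proof for the Lifted Lasserre Hierarchy\\
of SDPs over Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dizon, Huang, Chuong, Li and Jeyakumar showed that a lifted hierarchy of semi-definite
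programs (SDPs) converges to the least expected value of a piecewise polynomial loss over a
Wasserstein ball. Their proof rests on Putinar's Positivstellensatz and on convex duality in
a space of measures. We give a short proof that assumes neither. Its core is one polynomial
identity, which shows that an Archimedean quadratic module stays proper when a polynomial is
set equal to its best certified lower bound. Applying this once to the objective and once to
each coordinate yields the required sum-of-squares certificates. The Wasserstein multiplier is
given by an explicit formula. The support need not be convex. We also recover the finite
convergence theorem for convex pieces without Scheiderer's representation theorem.
\end{abstract}

\noindent\textbf{Keywords.} Distributionally robust optimization; Sum-of-squares polynomials;
Quadratic modules; Semi-definite programs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
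\section{Introduction}

We are concerned with the problem
\begin{equation}\tag{EP}\label{EP}
 \min_{\Qm\in\Ball}\ \mathbb{E}^{\Qm}[g(\xi)],\qquad
 g:=\min_{k=1,\dots,K}G_k,\qquad G_k:=\max_{j=1,\dots,J}g_j^{(k)},
\end{equation}
in which the $g_j^{(k)}$ are real polynomials in $\xi\in\R^m$. The distributions $\Qm$ live on
the set
\[
 \Xi=\{\xi\in\R^m: h_\ell(\xi)\ge0,\ \ell=1,\dots,L\},
\]
where the $h_\ell$ are polynomials as well. They range over the quadratic Wasserstein ball
$\Ball$ of radius $\varepsilon>0$ about the empirical distribution $\Ph$ of data
$\xh_1,\dots,\xh_N\in\Xi$.

\textbf{Motivation.} Problems of this kind are the inner problems of data-driven
distributionally robust optimization \cite{MK}. Dizon, Huang, Chuong, Li and Jeyakumar
\cite{DHCLJ} attached to \eqref{EP} a hierarchy of SDPs in one additional variable. Their main
theorem \cite[Theorem~3.4]{DHCLJ} says that, under the Archimedean condition, the values of
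the hierarchy increase to the value of \eqref{EP}. Most of the weight of their proof is
carried by two imported results: Putinar's Positivstellensatz \cite{Put}, and a duality
theorem for convex programs in the weak$^*$ space of signed measures. Our aim is a short proof
with nothing of this kind behind it.

\textbf{Approach and methodology.} Let $c$ be the supremum of the lower bounds for a
polynomial $f$ that an Archimedean quadratic module can certify. We show that imposing the
equation $f=c$ does not make the module inconsistent. We then impose such an equation on each
coordinate in turn. After finitely many steps all coordinates have been fixed, and they form
a feasible point at which $f=c$. So $c$ is the true minimum. As for duality, the Wasserstein
ball is defined by a single scalar constraint, and we write down its multiplier as an infimum
of slopes.

\textbf{Earlier proofs.} Convergence of the hierarchies of Lasserre \cite{Las01,Las08} is
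deduced from Putinar's theorem, of which several proofs are known. The original one \cite{Put}
uses separation of convex sets and the spectral theorem. The proof by pure states \cite{BSS}
uses separation and the Krein--Milman theorem. The constructive proofs of Schweighofer
\cite{Sch} and Averkov \cite{Ave} combine a penalty construction with P\'olya's theorem.
Closest to ours is Marshall's proof \cite[Chapter~5]{Mar} of Jacobi's representation theorem
\cite{Jac}. It obtains a maximal proper module from Zorn's lemma, constructs a real-valued
ring homomorphism from it, deduces a certificate with a denominator, and removes the
denominator by an iteration.

Wasserstein duality is established in \cite{MK,BM,GK}, and a short general proof through the
Legendre transform is given in \cite{ZYG}. Moment relaxations of Wasserstein problems are also
studied in \cite{ZZ}.

\textit{\textsf{Key contributions.}}
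\begin{itemize}
\item We prove the asymptotic convergence theorem and the lifted Positivstellensatz of
\cite{DHCLJ} from first principles (Theorems~\ref{thm:main} and~\ref{thm:lift}). The only
analysis needed is that suprema exist in $\R$, that continuous functions attain their minima
on compact sets, and that inequalities can be integrated. The convexity of $\Xi$, assumed in
\cite[Theorem~3.4]{DHCLJ}, is not required.
\item Putinar's theorem is proved along the way, from the single identity \eqref{eq:key} and
the usual closure property of bounded polynomials. No maximal module, separation theorem,
spectral theorem, P\'olya theorem or iterative removal of denominators is involved.
\item As a supplement, we derive the finite convergence theorem \cite[Theorem~4.1]{DHCLJ}
without the theorem of Scheiderer \cite{Schei} on which it was based.
\end{itemize}

\textit{\textsf{Originality.}} The convergence theorems, the hierarchies and the lifting are
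those of \cite{DHCLJ}. Lemma~\ref{lem:bounded} and its proof are standard \cite{Mar}.
Identity \eqref{eq:key} is a variant of the one Marshall uses to remove denominators, and
assigning real values to polynomials by cuts also goes back to that line of work. What we add
is the use of the identity to adjoin an ideal, one generator at a time. This lets one lemma
replace all four stages of Marshall's proof; we do not know of an earlier proof arranged in
this way. The proof of Lemma~\ref{lem:dual} is the classical one-dimensional extension
argument, applied to mixtures of two transport maps. Such mixtures appear in \cite{GK}.

\textit{\textsf{Organization.}} Section~\ref{sec:prelim} sets up the notation and two basic
lemmas. Section~\ref{sec:asym} proves the positivity representation and the main theorem.
Section~\ref{sec:finite}, on which nothing else depends, treats finite convergence.
Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves Lemma~\ref{lem:dual}.

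%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

The indices $i,j,k,\ell$ run from $1$ to $N,J,K,L$, respectively, unless another range is
shown. The norm $\|\cdot\|$ is Euclidean, $\varphi_i(\xi):=\|\xi-\xh_i\|^2$, and
$\mathbf 1_\xi$ is the unit mass at $\xi$. We abbreviate ``sum of squares of polynomials'' to
SOS. The value of an SDP, written $\max(\cdot)$, is the supremum of its objective, and is
$-\infty$ if the SDP is infeasible.

\subsection{The Wasserstein Ball and Its Multiplier}

Let $\Ph=\avg\mathbf 1_{\xh_i}$. A Borel probability measure $\Qm$ on $\Xi$ belongs to $\Ball$
when
\[
 \inf_{\Pi}\int_{\Xi\times\Xi}\|\xi-\xi'\|^2\,\Pi(d\xi,d\xi')\le\varepsilon^2,
\]
where $\Pi$ ranges over the couplings of $\Qm$ and $\Ph$. For compact $\Xi$ and
$\lambda\ge0$, put
\[
 \beta_i(\lambda):=\min_{\xi\in\Xi}\{g(\xi)+\lambda\varphi_i(\xi)\},\qquad
 d(\lambda):=-\lambda\varepsilon^2+\avg\beta_i(\lambda).
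\]

\begin{lemma}[\textbf{Reduction to one multiplier}]\label{lem:dual}
Let $\Xi$ be compact and $\varepsilon>0$. Then $\min\eqref{EP}=\max_{\lambda\ge0}d(\lambda)$,
and both extrema are attained.
\end{lemma}

\begin{proof}
A direct proof is given in Appendix~\ref{app}.
\end{proof}

\subsection{Quadratic Modules and Bounded Polynomials}

A \emph{quadratic module} in $A=\R[z_1,\dots,z_n]$ is a set $M\subseteq A$ with $1\in M$,
$M+M\subseteq M$, and $p^2M\subseteq M$ for all $p\in A$. In particular, $M$ is a convex cone
containing all squares. We write
\[
 S(M):=\{a\in\R^n: q(a)\ge0\text{ for all }q\in M\}.
\]
The module is \emph{proper} if $-1\notin M$, or equivalently if it contains no negative
constant. This is the case whenever $S(M)\neq\emptyset$. A polynomial $p$ is
\emph{$M$-bounded} if $C\pm p\in M$ for some real $C>0$. The module is \emph{Archimedean} if
every polynomial is $M$-bounded.

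\begin{lemma}[\textbf{Bounded coordinates suffice}]\label{lem:bounded}
If $z_1,\dots,z_n$ are $M$-bounded, then $M$ is Archimedean.
\end{lemma}

\begin{proof}
The $M$-bounded polynomials form a vector space containing the constants. If $C\pm p\in M$
with $C>0$, then $C^2+p^2\in M$ and
\[
 2C(C^2-p^2)=(C+p)^2(C-p)+(C-p)^2(C+p)\in M,
\]
so $p^2$ is $M$-bounded. Since $4pq=(p+q)^2-(p-q)^2$, the space is closed under products.
Hence it is all of $A$.
\end{proof}

Let $M_0\subseteq\R[\xi]$ be the module of all sums $\sigma_0+\sum_\ell\sigma_\ell h_\ell$
with SOS multipliers, so that $S(M_0)=\Xi$. Let $M_{0,r}$ consist of those sums whose terms
all have degree at most $2r$. The following hypothesis is in force from now on.

\begin{assumption}[\textbf{Archimedean condition}]\label{ass}
$R-\|\xi\|^2\in M_0$ for some $R>0$.
\end{assumption}

It makes $\Xi$ compact. It also makes every coordinate $\xi_s$ an $M_0$-bounded polynomial,
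because
\begin{equation}\label{eq:coord}
 R+1\pm2\xi_s=(R-\|\xi\|^2)+(1\pm\xi_s)^2+\sum_{s'\ne s}\xi_{s'}^2\in M_0 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Expectation Problems: Asymptotic Convergence}\label{sec:asym}

This section first derives SOS certificates for positive piecewise polynomials, and then uses
them to prove that the hierarchy converges.

\subsection{Positivity Representation by Fixing Coordinates}

\begin{lemma}[\textbf{Fixing a polynomial at its certified bound}]\label{lem:fix}
Let $M\subseteq A$ be a proper Archimedean quadratic module and let $f\in A$. Then
$c:=\sup\{s\in\R: f-s\in M\}$ is finite, and $M+(f-c)A$ is again a proper Archimedean
quadratic module.
\end{lemma}

\begin{proof}
Choose $C_0$ with $C_0\pm f\in M$. Then $c\ge-C_0$. If $f-s\in M$, then $C_0-s\in M$, so
$s\le C_0$ by properness. Thus $c$ is finite, and $F:=f-c$ satisfies $F+\delta\in M$ for every
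$\delta>0$.

The set $M+FA$ is a quadratic module, and it is Archimedean because it contains $M$. Suppose it
is not proper, so that $-1-pF\in M$ for some $p\in A$. Choose $C>0$ with $C-p^2F\in M$, then
$D>0$ with $D-(C+p)^2\in M$, and put $\delta=C/(2D)$. Expanding gives
\begin{equation}\label{eq:key}
 (C+p)^2(F+\delta)+2C(-1-pF)+(C-p^2F)+\delta\big(D-(C+p)^2\big)=C^2F-\frac C2 .
\end{equation}
All four terms on the left lie in $M$. Dividing by $C^2$, we get $f-c-\frac1{2C}\in M$, which
contradicts the definition of $c$.
\end{proof}

\begin{proposition}[\textbf{Putinar's theorem}]\label{prop:put}
Let $M\subseteq A$ be a proper Archimedean quadratic module. If $f\in A$ is positive on
$S(M)$, then $f\in M$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:fix} to $f,z_1,\dots,z_n$ in turn, each time with the module produced by
the previous step. This gives $c=\sup\{s:f-s\in M\}$ and a point $a\in\R^n$ such that
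\[
 M':=M+(f-c)A+(z_1-a_1)A+\dots+(z_n-a_n)A
\]
is proper. For any $q\in M'$, the difference $q(a)-q$ lies in $\sum_s(z_s-a_s)A$. Hence the
constant $q(a)$ lies in $M'$, and so $q(a)\ge0$.

Taking $q\in M$ shows that $a\in S(M)$. Taking $q=c-f$ then gives $c\ge f(a)>0$. Therefore
$f-s\in M$ for some $s>0$, and so $f\in M$.
\end{proof}

We now introduce the lifting of \cite{DHCLJ}. For each $k$, fix real numbers with
$\tau_2^{(k)}\le G_k\le\tau_1^{(k)}$ on $\Xi$. This covers the choice in \cite{DHCLJ}, where
every $g_j^{(k)}$ lies strictly between the two numbers on $\Xi$. With a new variable $t$, put
\[
 \widetilde g_j^{(k)}:=t-g_j^{(k)}\quad(j\le J),\qquad
 \widetilde g_{J+1}^{(k)}:=\tau_1^{(k)}-t,\qquad
 \widetilde g_{J+2}^{(k)}:=t-\tau_2^{(k)} .
\]
Let $M_k\subseteq\R[\xi,t]$ be the module of all sums
\[
 \sigma_0+\sum_{\ell=1}^L\sigma_\ell h_\ell+\sum_{j=1}^{J+2}\eta_j\,\widetilde g_j^{(k)},
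 \qquad \sigma_0,\sigma_\ell,\eta_j\text{ SOS in }(\xi,t).
\]
Let $M_{k,r}$ consist of those sums whose terms all have degree at most $2r$. These sets
increase with $r$, and their union is $M_k$.

\begin{theorem}[\textbf{Lifted Positivstellensatz}]\label{thm:lift}
Let Assumption~\ref{ass} hold and let $f\in\R[\xi]$.
\begin{enumerate}
\item[(i)] If $t+f\in M_k$ for every $k$, then $f+g\ge0$ on $\Xi$.
\item[(ii)] If $f+g>0$ on $\Xi$, then $t+f\in M_k$ for every $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $S(M_k)=\{(\xi,t):\xi\in\Xi,\ G_k(\xi)\le t\le\tau_1^{(k)}\}$. Evaluating $t+f$ at
the points $(\xi,G_k(\xi))\in S(M_k)$ and minimizing over $k$ proves (i).

The module $M_k$ is proper, since $S(M_k)\ne\emptyset$. The coordinates of $\xi$ are
$M_k$-bounded by \eqref{eq:coord}, and $t$ is $M_k$-bounded because $\tau_1^{(k)}-t$ and
$t-\tau_2^{(k)}$ lie in $M_k$. So $M_k$ is Archimedean by Lemma~\ref{lem:bounded}. In case
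(ii) we have $t+f\ge g+f>0$ on $S(M_k)$, and Proposition~\ref{prop:put} applies.
\end{proof}

\begin{remark}
Part (ii) is \cite[Theorem~3.2]{DHCLJ}. There the Archimedean property of $M_k$ is checked by
an explicit certificate in which $\tau_1^{(k)}+\tau_2^{(k)}$ occurs as a multiplier. That
certificate needs an adjustment when this number is negative. The argument above does not
depend on its sign.
\end{remark}

\subsection{Convergence of the Hierarchy}

In our notation, the SDP of level $r\in\mathbb N$ in \cite{DHCLJ} reads
\begin{equation}\tag{AD$_r$}\label{AD}
 \max_{\lambda\ge0,\ \alpha\in\R^N}\Big\{-\lambda\varepsilon^2+\avg\alpha_i\ :\
 t+\lambda\varphi_i-\alpha_i\in M_{k,r}\ \text{ for all }i,k\Big\}.
\end{equation}

\begin{theorem}[\textbf{Asymptotic convergence}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\varepsilon>0$. Then
\[
 \max\eqref{AD}\le\max(\mathrm{AD}_{r+1})\le\min\eqref{EP}\quad\text{for all }r\in\mathbb N,
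 \qquad\text{and}\qquad \lim_{r\to\infty}\max\eqref{AD}=\min\eqref{EP}.
\]
\end{theorem}

\begin{proof}
The values are non-decreasing because $M_{k,r}\subseteq M_{k,r+1}$. If $(\lambda,\alpha)$ is
feasible at some level, then $\alpha_i\le\beta_i(\lambda)$ by Theorem~\ref{thm:lift}(i). Its
objective value is thus at most $d(\lambda)$, and $d(\lambda)\le\min\eqref{EP}$ by
Lemma~\ref{lem:dual}.

Next, use Lemma~\ref{lem:dual} to choose $\lambda\ge0$ with $d(\lambda)=\min\eqref{EP}$. Given
$\gamma>0$, put $\alpha_i=\beta_i(\lambda)-\gamma$. Then $g+\lambda\varphi_i-\alpha_i>0$ on
$\Xi$, so $t+\lambda\varphi_i-\alpha_i\in M_k$ for all $i,k$ by Theorem~\ref{thm:lift}(ii).
These $NK$ memberships all hold in $M_{k,r}$ once $r$ is large. For such $r$ we get
$\max\eqref{AD}\ge d(\lambda)-\gamma=\min\eqref{EP}-\gamma$.
\end{proof}

For $J=1$ the lifting can be omitted, as in \cite[Corollary~3.5]{DHCLJ}.

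\begin{corollary}[\textbf{Minima of polynomials}]
If $J=1$, then Theorem~\ref{thm:main} remains true with the constraints of \eqref{AD} replaced
by $g_1^{(k)}+\lambda\varphi_i-\alpha_i\in M_{0,r}$ for all $i,k$.
\end{corollary}

\begin{proof}
Elements of $M_0$ are non-negative on $\Xi$. Polynomials positive on $\Xi$ lie in $M_0$, by
\eqref{eq:coord}, Lemma~\ref{lem:bounded} and Proposition~\ref{prop:put}. Use these two facts
in place of Theorem~\ref{thm:lift} in the preceding proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convex Pieces and Finite Convergence}\label{sec:finite}

Let $\Delta$ be the unit simplex in $\R^J$. For convex data, \cite{DHCLJ} considers the
hierarchy
\begin{equation}\tag{FD$_r$}\label{FD}
 \max_{\substack{\lambda\ge0,\ \alpha\in\R^N\\ \delta_i^{(k)}\in\Delta}}
 \Big\{-\lambda\varepsilon^2+\avg\alpha_i\ :\
 \sum_{j}\delta_{j,i}^{(k)}g_j^{(k)}+\lambda\varphi_i-\alpha_i\in M_{0,r}
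 \ \text{ for all }i,k\Big\}.
\end{equation}
Its finite convergence is proved there from Scheiderer's theorem, as de Klerk and Laurent
\cite{dKL} did for convex polynomial programs. We use instead the integral form of Taylor's
remainder, a device from \cite{HN,Las09} that is developed further in \cite{KS,DL}. The next
lemma is a consequence of the matrix Positivstellensatz of Scherer and Hol \cite{SH}. We
deduce it from Proposition~\ref{prop:put} and the Weierstrass approximation theorem.

\begin{lemma}[\textbf{Positive definite forms}]\label{lem:matrix}
Let Assumption~\ref{ass} hold, and let $H$ be a symmetric $m\times m$ polynomial matrix that
is positive definite on $\Xi$. Then $y^\top Hy\in M_0$ for every $y\in\R[\xi]^m$.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ with $H-m\kappa I\succeq0$ on $\Xi$. The square root of this matrix is
continuous on $\Xi$. Approximate it by a polynomial matrix $B$, so closely that the entries of
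$E:=H-m\kappa I-B^\top B$ satisfy $|E_{pq}|<\kappa$ on $\Xi$. Then $\kappa\pm E_{pq}\in M_0$
by Proposition~\ref{prop:put}, and
\[
 y^\top Hy=\|By\|^2+\frac14\sum_{p,q=1}^m
 \Big[(\kappa+E_{pq})(y_p+y_q)^2+(\kappa-E_{pq})(y_p-y_q)^2\Big]\in M_0 .\qedhere
\]
\end{proof}

We also use the Lagrange multiplier theorem \cite[Theorem~28.2]{Roc}. It states that if
$f_0,\dots,f_e$ are real-valued convex functions on $\R^n$, if some point makes
$f_1,\dots,f_e$ all negative, and if $\mu=\inf\{f_0: f_1\le0,\dots,f_e\le0\}$ is finite, then
$f_0+\sum_{s\ge1}\nu_sf_s\ge\mu$ on $\R^n$ for some $\nu_s\ge0$.

\begin{theorem}[\textbf{Finite convergence}]
Let Assumption~\ref{ass} hold, let $\varepsilon>0$, and let all $g_j^{(k)}$ and $-h_\ell$ be
convex. Suppose that:
\begin{itemize}
\item (Slater's condition) all $h_\ell$ are positive at some common point;
\item (Hessian condition) for all $k$ and $\delta\in\Delta$, the polynomial
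$\sum_j\delta_jg_j^{(k)}$ has a positive definite Hessian at each of its minimizers on $\Xi$.
\end{itemize}
Then $\max\eqref{FD}\le\max(\mathrm{FD}_{r+1})\le\min\eqref{EP}$ for all $r$, with equalities
for all large $r$.
\end{theorem}

\begin{proof}
Since $\sum_j\delta_jg_j^{(k)}\le G_k$ for $\delta\in\Delta$, feasibility forces
$\alpha_i\le\beta_i(\lambda)$. The inequalities follow as in Theorem~\ref{thm:main}. Now take
$\lambda$ with $d(\lambda)=\min\eqref{EP}$, put $\alpha_i=\beta_i(\lambda)$, and fix $i,k$. It
suffices to find $\delta\in\Delta$ such that $P:=\sum_j\delta_jg_j^{(k)}+\lambda\varphi_i$
satisfies $P-\alpha_i\in M_0$.

Let $a$ minimize $G_k+\lambda\varphi_i$ on $\Xi$, with value $\mu$; note that
$\mu\ge\alpha_i$. Apply the multiplier theorem to the minimization of
$t+\lambda\varphi_i(\xi)$ subject to $g_j^{(k)}(\xi)-t\le0$ and $-h_\ell(\xi)\le0$. Call the
multipliers $\delta_j,\theta_\ell\ge0$. The coefficient of $t$ in the Lagrangian must vanish,
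so $\delta\in\Delta$ and
\[
 f:=P-\mu-\sum_\ell\theta_\ell h_\ell\ge0\quad\text{on }\R^m .
\]
On $\Xi$ we have $0\le f\le P-\mu$, while $P(a)\le\mu$. Hence $a$ minimizes $P$ on $\Xi$, and
$f(a)=0$, so that $\nabla f(a)=0$. Moreover $\nabla^2P(a)\succ0$: this is the Hessian
condition if $\lambda=0$, and it follows from $\nabla^2P\succeq2\lambda I$ if $\lambda>0$.
Taylor's formula gives
\[
 f(\xi)=(\xi-a)^\top H(\xi)(\xi-a),\qquad
 H(\xi):=\int_0^1(1-s)\,\nabla^2f\big(a+s(\xi-a)\big)\,ds .
\]
As $\nabla^2f\succeq\nabla^2P\succeq0$, the integrand is positive semi-definite for all
$s\in[0,1]$ and positive definite near $s=0$. So the polynomial matrix $H$ is positive
definite everywhere, and $f\in M_0$ by Lemma~\ref{lem:matrix}. Therefore
$P-\alpha_i=f+\sum_\ell\theta_\ell h_\ell+(\mu-\alpha_i)\in M_0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Outlook}\label{sec:concl}

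Convergence of the lifted hierarchy comes down to two elementary facts. A polynomial can be
fixed at its certified lower bound without making an Archimedean module improper, and a single
transport constraint has an explicit multiplier. The proof is qualitative, like that of
\cite{DHCLJ}: it gives no bound on the level $r$ needed for a prescribed accuracy. One may ask
whether the coordinate-fixing procedure of Proposition~\ref{prop:put} has a bounded-degree
version that extracts nearly optimal distributions from \eqref{AD}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Technical Details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
\emph{Weak duality.} Let $\lambda\ge0$ and $\Qm\in\Ball$. We have
$g(\xi)+\lambda\|\xi-\xi'\|^2\ge\beta_i(\lambda)$ whenever $\xi\in\Xi$ and $\xi'=\xh_i$.
Integrating against a coupling of $\Qm$ and $\Ph$, and taking the infimum over couplings,
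gives $\mathbb E^{\Qm}[g]\ge d(\lambda)$. It remains to find $\Qm\in\Ball$ and $\lambda\ge0$
for which the reverse inequality holds.

\emph{The distribution.} For $x=(x_1,\dots,x_N)\in\Xi^N$, put
\[
 u(x):=\avg\varphi_i(x_i)-\varepsilon^2,\qquad b(x):=\avg g(x_i).
\]
Note that $u(\xh_1,\dots,\xh_N)=-\varepsilon^2<0$. By compactness, the minimum
\[
 w:=\min\big\{\theta b(x)+(1-\theta)b(y)\ :\ x,y\in\Xi^N,\ \theta\in[0,1],\
 \theta u(x)+(1-\theta)u(y)\le0\big\}
\]
is attained. For a minimizer $(x,y,\theta)$, let
$\Qm=\avg\big(\theta\mathbf 1_{x_i}+(1-\theta)\mathbf 1_{y_i}\big)$. Moving the masses at
$x_i$ and $y_i$ to $\xh_i$ costs $\varepsilon^2+\theta u(x)+(1-\theta)u(y)\le\varepsilon^2$ in
total. So $\Qm\in\Ball$ and $\mathbb E^{\Qm}[g]=w$.

\emph{The multiplier.} Taking $\theta=1$ shows that $b(x)\ge w$ whenever $u(x)\le0$. Hence
\[
 \lambda:=\inf_{x:\ u(x)<0}\ \frac{b(x)-w}{-u(x)}
\]
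is finite and non-negative. We claim that $b(y)+\lambda u(y)\ge w$ for all $y\in\Xi^N$. This is
immediate if $u(y)\le0$. If $u(y)>0$, take any $x$ with $u(x)<0$ and put
$\theta=u(y)/(u(y)-u(x))$. Then $\theta u(x)+(1-\theta)u(y)=0$, so
$\theta b(x)+(1-\theta)b(y)\ge w$. This rearranges to
\[
 \frac{b(x)-w}{-u(x)}+\frac{b(y)-w}{u(y)}\ge0,
\]
and the infimum over $x$ proves the claim. Minimizing $b(y)+\lambda u(y)$ over each $y_i$
separately now gives $d(\lambda)\ge w=\mathbb E^{\Qm}[g]$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
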